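# A Short Proof That WavingSketch Is Unbiased under Fully Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract** WavingSketch estimates item frequencies in a data stream with signed counters and a small table of items. Its main theorem says that the estimate for any fixed item is unbiased. The difficulty is that the random signs also decide which items leave the table. We give a short proof for any stream fixed in advance and fully random signs, covering the basic and multi-counter sketches at once. We write the final error as a sum over pairs of items, and cancel each term by flipping the sign that the algorithm reads later. When items are also hashed uniformly to counters, the same cancellation gives the variance bound of Count Sketch. An example shows that, for every fixed $k$, $k$-wise independent signs do not guarantee unbiasedness.

**Keywords** Data Streams; Sketches; Unbiased Estimation; Decision Trees

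## 1 Introduction

### 1.1 Background and Motivation

Count Sketch [3] gives each item $x$ a random sign $s(x)$ and adds that sign to a counter whenever $x$ arrives. The estimation error for an item $e$ is a combination of products $s(e)s(x)$ with $x\ne e$. Its coefficients do not depend on the signs, so its mean is zero.

WavingSketch [1,2] counts some items exactly, and moves them into the signed counters only if they are evicted. Evictions depend on the counters, so the coefficients now depend on the signs. This is a real obstacle. Liu et al. [1, §4.1] point out that the conference proof [2] wrongly treated two signs as independent after conditioning on whether an eviction occurs. Their repaired proof follows the estimate through each insertion, in four cases with further subcases. It defers the delicate cancellations to a supplement, which they describe as using measure theory.

### 1.2 Our Proposed Approach

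We look only at the final state, and ask which signs the algorithm has read. An item contributes its entire frequency to a counter if its sign has been read, and nothing otherwise. Hence $s(e)s(x)$ appears in the error only when both signs have been read.

Flip whichever of the two was read later. This may change everything that happens afterwards, but both signs are still read, in the same order. Their product has changed sign, so the term cancels.

### 1.3 Key Contributions

All results concern a stream fixed in advance.

- For fully random signs, we prove Theorems 1 and 2 of [1] by one finite pairing argument, for all parameters and all assignments of items to counters (§4.1). It needs no analysis of expected increments and no conditioning on individual evictions.
- If in addition two distinct items share a counter with probability at most one over the number of counters, we obtain variance and error bounds (§4.2–4.3). They imply Theorems 7 and 8 of [1] without the Zipf assumption.
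- We show that full randomness cannot be replaced by $k$-wise independence for any fixed $k$ (§4.4).

## 2 Background and Related Work

### 2.1 Problem Statement

**Data stream:** A stream $\sigma$ is a nonempty finite sequence of items from $[m]=\{1,\dots,m\}$. Item $x$ occurs $f_x\ge 0$ times. We write $\|F\|_1=\sum_x f_x$ and $\|F\|_2^2=\sum_x f_x^2$. The stream and the queried item $e$ are fixed before the hash functions are drawn.

**Randomness:** The signs are *fully random* if $s$ is uniform on $\{-1,+1\}^m$ and independent of the functions that assign items to counters. We assume this except in §4.4. The main text of [1] does not specify a degree of independence, but its proof treats a sign as independent of a counter built from arbitrarily many other signs.

**Goal:** We want to show that the estimate $\hat f_e$ satisfies $\mathbb E(\hat f_e)=f_e$. As in [1, Theorems 1–2], the expectation is not conditioned on $e$ being reported as a top-$k$ item.

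### 2.2 Related Work

**Unbiased sketches:** The algorithm and the unbiasedness theorem come from [1,2]. Our comparison is with the proof printed in [1]; we have not examined its supplement, and we know of no other proof. Subcase 4.1 of that proof already observes that an exactly counted item's sign has not affected the counter. The description of a counter as a signed sum over inexactly counted items also appears in [1]. For another adaptive variant of Count Sketch, which merges overflowing counters, Ben Basat et al. [4] prove unbiasedness by sign symmetry and show that the variance does not increase.

**Decision trees:** The cancellation (3) below is a known fact about algorithms that query random bits, and a form of the principle of deferred decisions. We recall it from the proof of the O'Donnell–Servedio bound on the degree-one Fourier coefficients of a decision tree [5]. We prove it in full. Our contribution is to reduce the unbiasedness of WavingSketch to this fact.

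## 3 The WavingSketch Algorithm

We restate the algorithm of [1, §3.1, §3.2 and §3.4].

### 3.1 Data Structure

There are $l$ buckets. Each has $c$ integer counters, initially zero, and $d$ cells, initially empty. The basic version has $c=1$. Hash functions $h$ and $g$ assign to item $x$ a bucket $h(x)$ and counter number $g(x)$ within it. We call this counter $C_x$; several items may share it.

A cell holds a triple $\langle\text{item},\text{count},\text{flag}\rangle$. An item is *error-free* while it occupies a cell whose flag is *true*.

### 3.2 Basic Operations

**Insertion:** An arriving item $x$ is handled in bucket $h(x)$.

*Case 1: $x$ has a cell.* Increment the count in that cell. If the flag is *false*, also add $s(x)$ to $C_x$.

*Case 2: $x$ has no cell, and some cell is empty.* Store $\langle x,1,\mathit{true}\rangle$ there.

*Case 3: $x$ has no cell, and the bucket is full.* Add $s(x)$ to $C_x$, and put $v=s(x)C_x$. Take a cell $\langle y,w,b\rangle$ of least count, breaking ties by any fixed rule that does not inspect $s$. If $v>w$, evict $y$: overwrite the cell with $\langle x,v,\mathit{false}\rangle$ and, if $b$ is *true*, add $w\,s(y)$ to $C_y$.

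**Estimation:** If $e$ is error-free, $\hat f_e$ is the count in its cell. Otherwise $\hat f_e=s(e)C_e$.

## 4 Mathematical Analysis

### 4.1 Proof of Unbiasedness

**Theorem 1** *For every fixed stream $\sigma$ and item $e\in[m]$, WavingSketch with fully random signs satisfies $\mathbb E(\hat f_e)=f_e$. This holds for all $l,d,c\ge1$ and every choice of $h$ and $g$.*

The case $c=1$ is Theorem 1 of [1], and general $c$ is its Theorem 2.

*Proof* Fix $h$ and $g$; if they are random, average over them at the end. The *run* consists of all insertions followed by the query for $e$. It is a deterministic procedure that reads signs one at a time, only where §3.2 uses them. Let $R$ be the set of items whose signs it reads. Let $N$ be the set of items other than $e$ that share the counter $C_e$.

*Step 1: The error.* Follow an item $x$ that occurs in the stream. If its first occurrence finds an empty cell, it is counted exactly there, and $s(x)$ stays unread unless $x$ is evicted. The eviction reads $s(x)$ and adds the count so far, times $s(x)$, to $C_x$. If instead its first occurrence finds the bucket full, $s(x)$ is read and added at once. Either way, once $s(x)$ is read the bucket is full for good. So $x$ is never error-free afterwards, and each later occurrence adds $s(x)$ to $C_x$.

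Thus $x$ contributes $f_xs(x)$ to its counter if $x\in R$, and nothing otherwise. This holds trivially when $f_x=0$, so

$$C_e=\sum_{x\in N\cup\{e\}} f_x\,s(x)\,\mathbf 1[x\in R].\tag{1}$$

If $e\notin R$, the query returns the exact count $f_e$. If $e\in R$, then $e$ is not error-free and the query returns $s(e)C_e$. In both cases,

$$\hat f_e-f_e=\sum_{x\in N} f_x\,s(e)s(x)\,\mathbf 1[e,x\in R].\tag{2}$$

*Step 2: The cancellation.* We claim that for any distinct items $x$ and $y$,

$$\mathbb E\big(s(x)s(y)\,\mathbf 1[x,y\in R]\big)=0.\tag{3}$$

Take a sign vector $s$ whose run reads both signs. Let $z\in\{x,y\}$ be the item whose first read comes later, and obtain $s'$ from $s$ by flipping $s(z)$. The runs on $s$ and $s'$ coincide up to and including the first request for the sign of $z$, since nothing before then depends on it. So the run on $s'$ also reads both signs, with $z$ again the later one, and therefore $(s')'=s$. The sign vectors with $x,y\in R$ thus split into pairs of equally likely vectors with opposite values of $s(x)s(y)$. This proves (3).

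By (3), every term of (2) has mean zero. ∎

**Example:** Take $l=d=c=1$ and the stream $e,e,x,y,z$. Item $e$ is evicted exactly when $s(x)=s(y)=s(z)$. Conditioning on the eviction therefore makes these three signs perfectly correlated, which is the obstacle noted in [1]. But $s(e)$ is read after all three. Flipping it preserves the eviction and exchanges the estimates $5$ and $-1$, whose average is $f_e=2$.

### 4.2 Variance

The same two steps bound the variance.

**Theorem 2** *Fix $\sigma$ and $e$, and let the signs be fully random. Suppose that, over the choice of $h$ and $g$, any two distinct items share a counter with probability at most $1/(lc)$. Then*

$$\mathrm{Var}(\hat f_e)\le \frac{\|F\|_2^2}{lc}.$$

*Proof* Fix $h$ and $g$. By (2),

$$(\hat f_e-f_e)^2\le\Big(\sum_{x\in N}f_x\,s(x)\,\mathbf 1[x\in R]\Big)^2.$$

Expand the square. The cross terms have mean zero by (3), so the right side has mean at most $\sum_{x\in N}f_x^2$. Now average over $h$ and $g$, using $\mathbb P(x\in N)\le 1/(lc)$ and Theorem 1. ∎

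This is the usual bound for one row of Count Sketch with $lc$ counters. It is unconditional, whereas Theorems 3 and 4 of [1] are stated in terms of the random set of items that are not error-free.

### 4.3 Error Bound

**Theorem 3** *Under the assumptions of Theorem 2, for every $\epsilon>0$,*

$$\mathbb P\big(|\hat f_e-f_e|\ge\epsilon\|F\|_2\big)\le\frac1{\epsilon^2lc},\qquad \mathbb P\big(|\hat f_e-f_e|\ge\epsilon\|F\|_1\big)\le\frac1{\epsilon\sqrt{lc}}.$$

*Proof* The first bound is Chebyshev's inequality. The second is Markov's inequality, since $\mathbb E|\hat f_e-f_e|\le\sqrt{\mathrm{Var}(\hat f_e)}\le\|F\|_1/\sqrt{lc}$. ∎

**Discussion:** For Zipf streams, Theorems 7 and 8 of [1] bound these two probabilities by

$$\frac Z{lc}+\frac{4m}{\epsilon^2l^2c^2}+\frac{2lc}m\qquad\text{and}\qquad\frac Z{lc}+\frac{\sqrt2}{\epsilon\sqrt{lc}}+\frac{2lc}m,$$

where $Z>0$ depends on the distribution. Both follow from Theorem 3. If $lc\le4m$, each of our bounds is at most the corresponding middle term. If $lc>4m$, the last term exceeds $1$.

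### 4.4 Analysis for Limited Independence

Pairwise independent signs make Count Sketch unbiased. For WavingSketch, no fixed degree of independence is enough.

**Theorem 4** *For every $k$ there are a stream, an item $e$, and a distribution of $k$-wise independent uniform signs for which WavingSketch with $l=d=c=1$ has $\mathbb E(\hat f_e)>f_e$.*

*Proof* Choose an odd $q\ge\max(k,3)$. The stream consists of $q-1$ copies of $e$, followed by distinct new items $x_1,\dots,x_q$. Let the signs $s(x_i)$ be independent and uniform, and set $s(e)=\prod_i s(x_i)$. Any $q$ of these $q+1$ signs are independent and uniform.

While $e$ holds the cell, the arrival of $x_i$ produces a value $v\le i$, and eviction requires $v>q-1$. So $e$ can be evicted only by $x_q$, and this happens exactly when all the $s(x_i)$ agree, an event of probability $2^{1-q}$. In that event $s(e)$ equals their common value because $q$ is odd, and so $\hat f_e=f_e+q$. Otherwise $\hat f_e=f_e$. The bias is $q\,2^{1-q}>0$. ∎

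## 5 Conclusion

For a fixed stream and fully random signs, WavingSketch is unbiased because an item enters a counter exactly when its sign is read, and the later of two signs can be flipped without changing the fact that both are read. The proof uses nothing about the eviction test or the choice of the evicted item, except that they inspect no unread sign.
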